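# The batch complexity of robust and private linear bandits with action-owning clients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear bandits in a model of Charisopoulos, Esfandiari and Mirrokni. Each action has an owner who sends one privatized message per batch, and an adversary replaces each message with probability $\alpha$. The known regret bound for this model is linear in the horizon $T$. We show that corruption can instead be paid for in batches, and we determine the price. For every $\alpha<1/2$, regret $\tilde O(\sqrt{dT\log K})$ is attainable with $K$ actions in $\mathbb R^d$. In the worst case this takes $\Theta(\log T+\log d\,\log\log T)$ batches, compared with $O(\log\log T)$ without corruption. We find the exact leading constant for $d$-armed bandits, and also for linear bandits in low dimension. In the remaining cases our bounds are within a factor of two. In particular, when $d$ is polynomial in $T$, every protocol with $O(\log T)$ batches loses a polynomial factor in regret.

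## 1 Introduction

A bandit learner that relies on outside clients must respect their privacy, tolerate their failures, and contact them rarely. Charisopoulos, Esfandiari and Mirrokni [1] combined these requirements for linear bandits under two models. In the first, every reward comes from a different client. In the second, called (M2), every action belongs to one client, who aggregates its rewards before privatizing them. With logarithmically many batches, their regret bound under (M2) is $\tilde O(d\sqrt T+d^{3/2}\sqrt\alpha\,T)$ plus privacy terms.

A term linear in $T$ is unavoidable when individual rewards are contaminated [2]. Under (M2), however, the contaminated object is a message, which can summarize any number of rewards. A longer batch makes a client's message more precise, but only another batch gives the client another chance to be heard. This suggests a question specific to (M2):

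> How many batches are needed to recover the regret of the uncorrupted problem?

The answer has two parts. Corruption adds $\Theta(\log T)$ batches, because a single client may be impersonated for a long time. It also multiplies the usual $\log\log T$ by $\Theta(\log d)$, because at every scale of precision the best action can hide among $d$ impersonated clients.

### 1.1 Problem formulation and provable guarantees

Let $\mathcal A$ be a set of $K$ actions in the unit ball of $\mathbb R^d$. Each play of $a$ yields an independent reward with mean $\mu(a)=\langle a,\theta^\star\rangle$, where $\|\theta^\star\|_2\le1$. Rewards lie in $[-1,1]$, the range for which the Laplace noise of [1] is calibrated. Fix an optimal action $a^\star$. The *gap* of $a$ is $\mu(a^\star)-\mu(a)$, and the regret $R_T$ is the sum of the gaps of the $T$ actions played.

**Batched observations.** There are at most $B$ batches, whose sizes may be chosen adaptively. In each batch the learner announces how often each action is played, and may send instructions to the clients over a reliable link. Only the owner of an action sees its rewards. Every client whose action was played then sends one message, which may be any randomized function of what that client has seen so far.

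**Robustness.** Independently with probability $\alpha\in(0,1/2)$, each message is *corrupted*: an adversary may replace it by anything. The adversary knows $\theta^\star$, the protocol, and all that has happened, including the clients' states. It does not know future randomness. We treat $\alpha$ as a known constant.

**Differential privacy.** A protocol is *$\varepsilon$-private* if the sequence of messages of each client is $\varepsilon$-differentially private with respect to changing one of its rewards.

Two divergences between $\mathrm{Ber}(\alpha)$ and $\mathrm{Ber}(1-\alpha)$ govern the answer. They are the Kullback–Leibler divergence and the Rényi divergence of order $1/2$:
$$D=(1-2\alpha)\log\frac{1-\alpha}{\alpha},\qquad H=\log\frac1{4\alpha(1-\alpha)}.$$
Expanding both in powers of $1-2\alpha$ shows that $H<D<2H$. For $I>0$, define
$$\mathsf B_I(d,T)=\max\left\{\frac{\log T}{H},\ \ \frac{\log T}{2D}+\frac{\log d\cdot\log_2\log T}{I}\right\}.$$

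**Theorem 1.1 (Informal).** *For every fixed $\varepsilon>0$ and every action set, an $\varepsilon$-private protocol attains expected regret $\tilde O(\sqrt{dT\log K})$ with $(1+\eta)\mathsf B_H$ batches, where $\eta>0$ is any constant. If $K\le3d$, then $(1+\eta)\mathsf B_D$ batches suffice.*

**Theorem 1.2 (Informal).** *Let $\mathcal A$ be the standard basis, with $2\le d\le T^{1-\Omega(1)}$. With $(1-\eta)\mathsf B_D$ batches, the worst-case regret of every protocol, private or not, exceeds $\sqrt{dT}$ by more than any power of $\log T$.*

Thus $\mathsf B_D$ is a sharp threshold for $d$-armed bandits. For the worst action set in $\mathbb R^d$, the threshold lies between $\mathsf B_D$ and $\mathsf B_H<2\mathsf B_D$. The two coincide when $\log d=o(\log T/\log\log T)$. In fixed dimension we also determine what happens below the threshold: with $b\log T$ batches, the minimax regret is $T^{\max\{1/2,\,1-bH/2\}+o(1)}$ (Theorem 3.9).

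### 1.2 Related work

**Batched, private and robust bandits.** Without corruption, $\Theta(\log\log T)$ batches are necessary and sufficient for near-minimax regret [3, 4]. We use the grid of those works, and our lower bound builds on their multiscale argument. Private elimination for linear bandits is studied in [5], and batching under a total corruption budget in [6]. Nested active sets allow each phase's confidence level to be matched to the cost of its failure, as in [7].

**Bandits with imperfect communication.** Hanna et al. [8] use repetition against erased instructions. Mayekar et al. [9] send rewards over a Gaussian channel, and Lau et al. [10] study batched linear bandits with one-bit feedback. These works do not treat adversarial replacement of per-action messages.

**Computing with noise.** Interactive protocols on a star with $n$ leaves can be protected from random noise with overhead $O(\log n)$ [11], and overhead $\Omega(\log n/\log\log n)$ can be necessary [12]. These results concern one-bit messages. Our $\log d$ factor is an analogue for messages of unlimited length. The constant $D$ also governs the query complexity of noisy OR [13]. Our first stage adapts the backtracking idea of Feige et al. [14]. Our second is related to decoding with erasures [15] and to pessimism in offline learning [16]. The lower bound uses the truncated second moment method of sparse detection [17].

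### 1.3 Notation

Logarithms are natural unless marked. Put $L=\log\frac{1-\alpha}\alpha$, and for $\beta\in(0,1)$ put
$$\varphi_\beta=\alpha^\beta(1-\alpha)^{1-\beta}+\alpha^{1-\beta}(1-\alpha)^\beta,\qquad D_\beta=\frac{\log(1/\varphi_\beta)}{1-\beta}.$$
Here $D_\beta$ is the Rényi divergence of order $\beta$. We have $\varphi_\beta=\varphi_{1-\beta}<1$ and $D_{1/2}=H$. As $\beta\to1$, $D_\beta$ tends to $D_1:=D$.

### 1.4 Coresets and volumetric spanners

Our coresets are volumetric spanners [18, 19]. Put $k=3d$.

**Definition 1.3.** For $p\in[1,2]$, a set $S\subseteq U$ is an *$\ell_p$-spanner* of $U$ if every $x\in U$ can be written as $x=\sum_{a\in S}\lambda_a(x)\,a$ with $\|\lambda(x)\|_p\le1$. For $x\in S$ we take $\lambda(x)$ to be the indicator of $x$. We call $\mathcal A$ *$p$-spannable* if each of its subsets has an $\ell_p$-spanner of size at most $k$.

Every finite subset of $\mathbb R^d$ has an $\ell_2$-spanner of size at most $3d$ [19, Theorem 3.6], so every action set is $2$-spannable. If $K\le3d$, taking $S=U$ shows that $\mathcal A$ is $1$-spannable.

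## 2 Algorithm and main results

The algorithm eliminates arms over $J=\lceil\log_2\log T\rceil$ levels. Let
$$\Lambda=\log(6KT),\qquad\kappa=k\Lambda,\qquad R_\circ=\sqrt{\kappa T}.$$
We assume $\kappa<T$, since otherwise every policy has regret at most $2R_\circ$. We also assume $\varepsilon\ge(\kappa/T)^{1/4}$. For $0\le j\le J$, define
$$u_j=2^{-j}\log(T/\kappa),\qquad n_j=Te^{-u_j},\qquad\gamma_j=\sqrt{\kappa/n_j}.$$
Then $\gamma_0=1$, $u_J\le1$, and
$$n_j\gamma_{j-1}=R_\circ,\qquad T\gamma_{j-1}=R_\circ e^{u_j},\qquad\gamma_j=\gamma_{j-1}e^{-u_j/2}.\tag{1}$$

### 2.1 Our approach

A client can resend a privatized value at no further cost in privacy. Sending every value $\Theta(\log T)$ times therefore removes the linear regret, but takes $\Theta(\log T\log\log T)$ batches. We improve on this in three ways.

First, a failure at level $j$ costs only $O(T\gamma_{j-1})$. By (1), that level may fail with probability $e^{-u_j}$.

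Second, waiting for an honest majority from all $k$ clients would take about $(2\log d)/H$ batches per level. We move on sooner and discard the actions whose estimates rely too much on doubtful clients. The adversary can cause many actions to be discarded, but the particular action $a^\star$ is unlikely to be among them.

Third, the first few levels need failure probabilities that are polynomially small in $T$. We overlap these levels, starting one while the previous ones are still being confirmed, and we backtrack if a decoded value changes.

### 2.2 Robust decoding with fixed designs

To *probe* a set $U$ at level $j$, choose a spanner $S$ of $U$ and play each $a\in S$ exactly $m_j=\lceil n_j/k\rceil$ times in one batch. This takes at most $2n_j$ plays. Client $a$ stores
$$y_a=(\text{the average of these rewards})+\xi_a,\qquad\xi_a\sim\mathsf{Lap}\big(2/(m_j\varepsilon)\big).$$
The probe is *accurate* if $|\sum_a\lambda_a(x)y_a-\mu(x)|\le6\gamma_j$ for all $x\in U$.

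**Lemma 2.1.** *Given the past, a probe is accurate with probability at least $1-1/T$.*

The client sends $y_a$ in the batch of the probe, and again in later batches on request. Each repetition uses one extra play, whose reward is ignored. Every reward enters at most one stored value, with sensitivity $2/m_j$, so all our protocols are $\varepsilon$-private.

The learner decodes $y_a$ as the most frequent value $\hat y_a$ received so far. The *lead* $g_a$ is the number of received copies equal to $\hat y_a$ minus the number of other copies. For the analysis, let $W_a$ be the number of uncorrupted copies minus the number of corrupted ones. Whatever the adversary does,
$$g_a\ge W_a,\qquad\text{and}\qquad\hat y_a\ne y_a\ \Longrightarrow\ g_a\le-W_a.\tag{2}$$
In particular, $W_a>0$ implies $\hat y_a=y_a$. After $\ell$ transmissions,
$$\mathbb E\,e^{-\beta LW_a}=\varphi_\beta^{\ell}.\tag{3}$$
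The same computation with $\beta=1$ shows that $e^{-LW_a}$ is a martingale with mean one.

The next proposition shows that the geometry of the action set selects the order of the Rényi divergence. Its proof, and that of Lemma 2.1, are in Appendix A.

**Proposition 2.2.** *Let $p\in(1,2]$, $1/p+1/q=1$ and $\delta\in(0,1]$, and fix $x_0\in U$. Probe $U$ with an $\ell_p$-spanner, let each value be sent $\ell$ times, and define*
$$V=\Big\{x\in U:\ \sum_{a\in S}|\lambda_a(x)|^pe^{-Lg_a/q}\le\varphi_{1/p}^\ell/\delta\Big\}.$$
*With probability at least $1-2\delta$, we have $x_0\in V$ and*
$$\sum_{a:\,\hat y_a\ne y_a}|\lambda_a(x)|\le\frac1\delta\left(ke^{-\ell D_{1/p}}\right)^{1/q}\qquad\text{for all }x\in V.$$

### 2.3 The protocol

A *state* is a pair $(U,c)$ consisting of a nonempty set of actions and a number. Suppose $U$ has been probed at level $j$. For nonempty $V\subseteq U$ and $v\in\mathbb R^S$, put $\hat\mu(x)=\sum_a\lambda_a(x)v_a$ and define
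$$\mathtt{Elim}_j(V,v)=\big(\{x\in V:\hat\mu(x)\ge c'-14\gamma_j\},\ c'\big),\qquad c'=\max_{x\in V}\hat\mu(x).$$

The first $r$ levels take place on a tree whose nodes carry states.

- The root has depth $1$ and carries $(\mathcal A,0)$. Nodes of depth $r+1$ are *leaves*.
- To *open* a node of depth $j\le r$ is to probe its set $U$ at level $j$. An open node has one child for each $v\in\mathbb R^S$, carrying $\mathtt{Elim}_j(U,v)$.
- The *current path* starts at the root and passes from each open node to the child indexed by its currently decoded vector $\hat y$. It ends at the first unopened node, called the *tip*.
- A tip of depth $j$ is *certified* if, for each $i<j$, all leads at the depth-$i$ node of the path exceed $h_{ij}$. Here
$$h_{ij}=\frac{u_i-u_j+\log k}{L}\quad(j\le r),\qquad h_{i,r+1}=\frac{u_i+\log k}{L}.$$

**Algorithm 1** (parameters $p\in(1,2]$, $r$, $B_1$, $B$).

1. **Stage 1.** For $B_1$ batches, do the following. Open the tip if it is certified and not a leaf. Have every client send, in one message, its stored values for all open nodes.
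2. If the tip is now not a certified leaf, continue Stage 1 through batch $B-1$, take the state of the tip, and go to step 4.
3. **Stage 2.** Otherwise, start from the state $(U,c)$ of the tip. For $j=r+1,\dots,J$:
   - Probe $U$ at level $j$, and have the values sent in $\ell_j=\lceil(\log k+q(2u_j+4))/D_{1/p}\rceil$ consecutive batches.
   - Form $V$ as in Proposition 2.2, with $\delta=e^{-u_j}$.
   - Let $v_a$ be $\hat y_a$ clipped to $[c-27\gamma_{j-1},\,c+27\gamma_{j-1}]$.
   - If $V\neq\emptyset$, replace the state by $\mathtt{Elim}_j(V,v)$.
4. Spend all remaining plays, in one batch, on any action of the current state.

If $r=B_1=0$, the root is a certified leaf and only Stage 2 runs. The algorithm halts if the $T$ plays run out. In the analysis we let it continue and charge only the first $T$ plays.

## 3 The batch complexity of robust private bandits

Call a state $(U,c)$ *$j$-valid* if $a^\star\in U$ and $|\mu(x)-c|\le21\gamma_j$ for all $x\in U$. The state $(\mathcal A,0)$ is $0$-valid. We use two facts throughout. The remaining proofs for this section are in Appendix B.

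**Fact 1: Good estimates give a valid state.** Suppose $a^\star\in V$ and $|\hat\mu-\mu|\le7\gamma_j$ on $V$. Then $\hat\mu(a^\star)\ge c'-14\gamma_j$, and every surviving $x$ has $\mu(x)\in[c'-21\gamma_j,\,c'+7\gamma_j]$. So $\mathtt{Elim}_j(V,v)$ is $j$-valid.

**Fact 2: A valid state limits all later losses.** Elimination only shrinks sets. Hence every action in a state derived from a $j$-valid state has gap at most $42\gamma_j$, whatever errors occur in between.

### 3.1 Upper bounds

We first treat one level of Stage 2.

**Lemma 3.1.** *If level $j$ of Stage 2 starts from a $(j-1)$-valid state, it produces a $j$-valid state with conditional probability at least $1-3e^{-u_j}$.*

For Stage 1, define the *true nodes* as follows. The node $\nu_1$ is the root, and once $\nu_j$ is open, $\nu_{j+1}$ is its child indexed by the stored vector $y$. The next two lemmas concern Stage 1 run for $B$ batches without interruption. The first says that wrong turns are rare, and the second that progress is fast.

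**Lemma 3.2.** *For $i<j\le r+1$, let $\mathcal E_{ij}$ be the event that at some time the current path passes through $\nu_i$, misses $\nu_{i+1}$, and ends at a certified tip of depth $j$. Then $\mathbb P(\mathcal E_{ij})\le n_i/n_j$ for $j\le r$, and $\mathbb P(\mathcal E_{i,r+1})\le n_i/T$.*

**Lemma 3.3.** *For $j\le r$, $0\le t\le B$ and $h\ge0$, let $P_j(t,h)$ be the probability that, after $t$ batches, either $\nu_j$ has not been opened or one of its clients has $W_a\le h$. For every $\beta\in(0,1)$,*
$$P_j(t,h)\le M_\beta^{\,j}\,e^{\beta(u_1-u_j+Lh)}\,\varphi_\beta^t,\qquad M_\beta:=2rk^2B/\varphi_\beta.$$

**Theorem 3.4.** *Fix $\alpha\in(0,1/2)$, $\eta>0$ and $p\in[1,2]$. There are constants $C$ and $T_0$ with the following property. For all $T\ge T_0$, all $p$-spannable $\mathcal A$ and all $\varepsilon\ge(\kappa/T)^{1/4}$, some $\varepsilon$-private protocol uses at most $(1+\eta)\,\mathsf B_{D_{1/p}}(d,T)$ batches and satisfies*
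$$\mathbb E[R_T]\le C\sqrt{dT\log(KT)}\,\log T\,\log\log T$$
*for every instance and every adversary.*

The cases $p=2$ and $p=1$ give Theorem 1.1.

**Remark 3.5.** The linear regret also disappears if clients must use the memoryless mechanism of [1]. Take $r=0$. At level $j$, run a fresh probe in each of $\lceil2(\log k+u_j)/H\rceil$ batches, and take each client's median report. By (3), all clients have honest majorities with probability at least $1-e^{-u_j}$. If the probes are also accurate, each median is within $6\gamma_j$ of $\mu(a)$, so every estimate is within $6\sqrt k\,\gamma_j$ of its mean. Use $V=U$ and multiply all widths by $\sqrt k$. The accounting of Stage 2 in Appendix B then gives regret $\tilde O(d\sqrt{T\log K})$ in $O(\log T+\log d\,\log\log T)$ batches.

### 3.2 Lower bounds

In this subsection $\mathcal A=\{e_1,\dots,e_d\}$ with $d\ge2$, and rewards are $\pm1$. Fix any protocol with at most $B$ batches, and let $R$ be its worst-case expected regret. We require no privacy, and we let every client speak in every batch, which can only help the learner.

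The adversary uses *impostors*. An impostor of mean $\Delta$ is a simulated copy of a client, started from that client's current state. It receives the same instructions and the same number of rewards as the client, but its rewards are drawn with mean $\Delta$. Whenever the client's message is corrupted, the impostor's message is delivered instead.

A single impostor accounts for the first term of $\mathsf B_D$.

**Proposition 3.6.** $R\ge Te^{-H(B+1)/2}/(2B+4)$.

For the second term, fix $0=N_0<N_1<\dots<N_{m+1}=T$ and $\Delta_0,\dots,\Delta_m\in(0,1/2]$. Let $\sigma_j$ be the first batch by whose end at least $N_j$ plays have been made, so $\sigma_0=1$. Whether a batch is $\sigma_j$ is known as soon as that batch is announced. *Epoch $j$* consists of the batches $\sigma_j,\dots,\sigma_{j+1}-1$, and may be empty.

Let $\mathbb P_0$ be the law of the following experiment. We have $\theta^\star=0$. At the start of each epoch $j$, the adversary discards its old impostors and gives every client a new one of mean $\Delta_j$. The next lemma shows that a protocol with small regret cannot leave any epoch quickly.

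**Lemma 3.7.** *Fix $\zeta\in(0,1)$. For an integer $\ell$ and $0\le j\le m$, put*
$$\Gamma=e^{(1+\zeta)D\ell},\qquad\psi_j=\frac{2R}{\Delta_jN_{j+1}}+\Delta_j\sqrt{\frac{N_j}d}.$$
*Uniformly in the other parameters:*

*(a) $\mathbb P_0(\sigma_{j+1}-\sigma_j\le\ell)\le4\Gamma\psi_j+o(1)$ as $\ell\to\infty$;*

*(b) $\mathbb P_0(\sigma_{j+1}-\sigma_j\le\ell)\le2\psi_j+o(1)$ as $\ell\to\infty$ and $\Gamma/d\to0$.*

**Theorem 3.8.** *Fix $\alpha\in(0,1/2)$, $\eta,\rho\in(0,1)$ and $b>0$. For all sufficiently large $T$:*

*(i) If $2\le d\le T^\rho$ and $B\le(1-\eta)\,\mathsf B_D(d,T)$, then $R\ge\sqrt{dT}\,\exp\big((\log T)^{\eta/2}\big)$.*

*(ii) If $d=\lfloor T^\rho\rfloor$ and $B\le b\log T$, then $R\ge\sqrt{dT}\cdot T^{(1-\rho)/(6\cdot2^m)}$, where $m=\lfloor bD/\rho\rfloor+1$.*

In fixed dimension, the upper and lower bounds determine the regret exponent for every logarithmic batch budget.

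**Theorem 3.9.** *Fix $\alpha$, $\varepsilon$, $d\ge2$ and $b>0$, and let $B=\lfloor b\log T\rfloor$. On every fixed action set, some $\varepsilon$-private protocol has expected regret at most $T^{\max\{1/2,\,1-bH/2\}+o(1)}$. On the standard basis, no protocol has a smaller exponent.*

## 4 Conclusion

When actions have owners, random corruption of messages need not cause linear regret. Its cost is $\Theta(\log T+\log d\,\log\log T)$ batches, and for $d$-armed bandits the threshold is exactly $\mathsf B_D$ to first order.

Three questions remain. For general action sets in high dimension, we do not know where the coefficient of $\log d\cdot\log_2\log T$ lies in $[1/D,1/H]$. Our upper bounds assume $\varepsilon\ge(\kappa/T)^{1/4}$, and much stronger privacy may require more levels. Finally, our lower bounds let the adversary copy a client's state, as when a device is hijacked. They do not cover clients who can authenticate messages with secret keys.

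## A Proofs from Section 2.2

### A.1 Proof of Lemma 2.1

Fix $x\in U$ and write $\lambda=\lambda(x)$. Then $\|\lambda\|_2\le1$ and $\mu(x)=\sum_a\lambda_a\mu(a)$. Note also that $\Lambda/m_j\le\gamma_j^2$.

By Hoeffding's inequality, the sampling error exceeds $\sqrt{2\Lambda/m_j}\le2\gamma_j$ in absolute value with probability at most $2e^{-\Lambda}$.

For the privacy noise, let $s=2/(m_j\varepsilon)$. We have
$$\mathbb E\,e^{\pm\lambda_a\xi_a/(2s)}=(1-\lambda_a^2/4)^{-1}\le e^{\lambda_a^2/2}.$$
Hence $|\sum_a\lambda_a\xi_a|>2s\Lambda$ with probability at most $2e^{1/2-\Lambda}\le4e^{-\Lambda}$. Since $\gamma_j\le\gamma_1=(\kappa/T)^{1/4}\le\varepsilon$, we have $2s\Lambda\le4\gamma_j^2/\varepsilon\le4\gamma_j$.

A union bound over $x$ gives failure probability at most $6Ke^{-\Lambda}=1/T$. ∎

### A.2 Proof of Proposition 2.2

Write $\varphi=\varphi_{1/p}=\varphi_{1/q}=e^{-D_{1/p}/q}$, and let $F=\{a:\hat y_a\ne y_a\}$. By (2) and (3),
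$$\mathbb E\sum_{a\in S}|\lambda_a(x_0)|^pe^{-Lg_a/q}\le\sum_{a\in S}|\lambda_a(x_0)|^p\,\mathbb E\,e^{-LW_a/q}\le\varphi^\ell,$$
$$\mathbb E\sum_{a\in F}e^{Lg_a/p}\le\sum_{a\in S}\mathbb E\,e^{-LW_a/p}\le k\varphi^\ell.$$
By Markov's inequality, with probability at least $1-2\delta$ we have both $x_0\in V$ and $\sum_{a\in F}e^{Lg_a/p}\le k\varphi^\ell/\delta$.

On this event, take any $x\in V$. Hölder's inequality, applied to the factors $|\lambda_a(x)|e^{-Lg_a/(pq)}$ and $e^{Lg_a/(pq)}$, gives
$$\sum_{a\in F}|\lambda_a(x)|\le\Big(\sum_{a\in S}|\lambda_a(x)|^pe^{-Lg_a/q}\Big)^{1/p}\Big(\sum_{a\in F}e^{Lg_a/p}\Big)^{1/q}\le\frac{k^{1/q}\varphi^\ell}\delta.\qquad∎$$

## B Proofs from Section 3

### B.1 Proofs from Section 3.1

#### Proof of Lemma 3.1

Suppose that the probe is accurate and that the conclusion of Proposition 2.2 holds for $x_0=a^\star$. This fails with probability at most $1/T+2e^{-u_j}\le3e^{-u_j}$.

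For $a\in S$, accuracy and validity give $|y_a-c|\le27\gamma_{j-1}$. So clipping leaves correctly decoded values unchanged, and $|v_a-y_a|\le54\gamma_{j-1}$ for all $a$. By the choice of $\ell_j$ and by (1), every $x\in V$ satisfies
$$\Big|\sum_a\lambda_a(x)(v_a-y_a)\Big|\le54\gamma_{j-1}\,e^{u_j}e^{-2u_j-4}\le\gamma_j.$$
Thus $|\hat\mu-\mu|\le7\gamma_j$ on $V$, and Fact 1 applies. ∎

#### Proof of Lemma 3.2

On $\mathcal E_{ij}$, some client of $\nu_i$ is at some time decoded wrongly with a lead above $h_{ij}$. By (2), it then has $W_a<-h_{ij}$. Apply the maximal inequality to the nonnegative martingale $e^{-LW_a}$, and take a union bound over the clients of $\nu_i$. This gives $\mathbb P(\mathcal E_{ij})\le ke^{-Lh_{ij}}$, which is the claimed bound. ∎

#### Proof of Lemma 3.3

Write $M=M_\beta$ and $\varphi=\varphi_\beta$, and induct on $j$. Let $G_j(t)$ be the probability that $\nu_j$ has not been opened after $t$ batches. We first show that
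$$G_j(t)\le\frac{rk}{\varphi}\,M^{j-1}e^{\beta(u_1-u_j)}\varphi^t.\tag{4}$$
This is trivial for $t=0$. It also holds for $j=1$, because the root is opened in the first batch.

Now let $t\ge1$ and $j\ge2$. Suppose that after $t-1$ batches every $\nu_i$ with $i<j$ is open and all its clients have $W_a>h_{ij}$. By (2), the current path reaches $\nu_j$ with all the required leads. So $\nu_j$ is open by the end of batch $t$. Hence
$$G_j(t)\le\sum_{i<j}P_i(t-1,h_{ij})\le rM^{j-1}e^{\beta(u_1-u_j+\log k)}\varphi^{t-1},$$
which gives (4).

The event that $\nu_j$ is opened in batch $s$ has probability at most $G_j(s-1)$, and it is determined before that batch. Given this event, (3) and Markov's inequality show that each client of $\nu_j$ has $W_a\le h$ after batch $t$ with probability at most $e^{\beta Lh}\varphi^{t-s+1}$. Therefore
$$P_j(t,h)\le G_j(t)+\sum_{s=1}^tG_j(s-1)\,ke^{\beta Lh}\varphi^{t-s+1}\le(1+kB)\frac{rk}\varphi M^{j-1}e^{\beta(u_1-u_j+Lh)}\varphi^t.$$
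Since $(1+kB)rk/\varphi\le M$, the induction is complete. ∎

#### Proof of Theorem 3.4

A $1$-spannable set is $p'$-spannable for all $p'\in(1,2]$, and $D_{1/p'}\to D$ as $p'\to1$. After decreasing $\eta$, we may therefore assume $p>1$. Put $I=D_{1/p}$ and $B=\lfloor(1+\eta)\mathsf B_I\rfloor$. Since $d<T$, we have $B=O(\log T\log\log T)$.

**Regret.** Let $r$ be a constant. Assume that the algorithm fits in $B$ batches, and that either $r=0$ or $kB\le R_\circ$. We verify these assumptions below.

By Lemma 2.1, inaccurate probes at true nodes contribute at most $2r$ to the expected regret. We bound the remaining contributions on the event that all such probes are accurate. On that event, Fact 1 shows that $\nu_j$ carries a $(j-1)$-valid state. We use Fact 2 and (1) throughout.

1. *Repetitions.* These take at most $kB$ plays per batch in Stage 1 and $k$ plays per batch in Stage 2. They cost $O(BR_\circ)$ in total.

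2. *Openings.* Opening $\nu_j$ costs at most $2n_j\cdot42\gamma_{j-1}=84R_\circ$. Opening any other node of depth $j$ requires $\mathcal E_{ij}$ for some $i<j$, and then costs at most $84n_j\gamma_{i-1}$. There are at most $B$ openings. By Lemma 3.2, each pair $(i,j)$ contributes at most $84Bn_i\gamma_{i-1}=84BR_\circ$.

3. *Stage 2 from a false leaf.* This requires some $\mathcal E_{i,r+1}$, and all later plays then cost at most $42T\gamma_{i-1}$ together. By Lemma 3.2, each $i$ contributes at most $42R_\circ$.

4. *Stage 2 from the true leaf.* Until the first failure in Lemma 3.1, each probe costs at most $84R_\circ$. A first failure at level $j$ contributes at most $3e^{-u_j}\cdot42T\gamma_{j-1}=126R_\circ$. If no level fails, the last batch costs at most $42T\gamma_J\le70R_\circ$. The total is $O(BR_\circ)$.

5. *The last batch when Stage 2 is skipped.* Let $\pi$ be the probability that Stage 2 is skipped. Let $j\le r$ be the least index such that, after $B-1$ batches, $\nu_j$ is unopened or has a client with $W_a\le0$. The current path then passes through $\nu_j$. By Lemma 3.3 with $\beta=1/2$, this $j$ contributes at most
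$$42R_\circ e^{u_j}\,M_{1/2}^r\,e^{(u_1-u_j)/2}e^{-H(B-1)/2}\le42M_{1/2}^r\,Te^{-H(B-1)/2},$$
where we used $u_j\le u_1$ and $R_\circ e^{u_1}=T$. If there is no such $j$, the tip is $\nu_{r+1}$, and the batch costs at most $42T\gamma_r=42R_\circ e^{u_r/2}$.

Adding these contributions gives
$$\mathbb E[R_T]\le O(BR_\circ)+42\,rM_{1/2}^r\,Te^{-H(B-1)/2}+42\,\pi R_\circ e^{u_r/2}.\tag{5}$$
The last two terms are absent when $r=0$.

**Batches.** Since $\sum_{j>r}u_j\le2^{-r}\log T$, the length of Stage 2 satisfies
$$\sum_{j>r}\ell_j\le\frac{\log d\cdot\log_2\log T}{I}+\frac{2q\,2^{-r}\log T}{I}+O(\log d+\log\log T).\tag{6}$$
The error term is $o(\mathsf B_I)$. We distinguish two cases.

*Case 1: $\log d\ge\log T/\sqrt{\log\log T}$.* Take $r=B_1=0$. The middle term of (6) is also $o(\mathsf B_I)$, so the algorithm fits in $B$ batches. By (5), its regret is $O(BR_\circ)$.

*Case 2: $\log d<\log T/\sqrt{\log\log T}$.* Choose constants in the following order:

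- $\zeta>0$ with $(1+\zeta)^2+\zeta<1+\eta$;
- $\beta\in(0,1)$ with $D_{1-\beta}\ge D/(1+\zeta)$;
- $r\ge1$ with $2^{-r}\le\beta\zeta/4$ and $2q\,2^{-r}/I\le\zeta/(2D)$.

Put $B_1=\lceil(1+\zeta)^2\log T/(2D)\rceil$. By (6), we have $B_1+\sum_{j>r}\ell_j+1\le B$ for large $T$. Moreover $kB$, $M_\beta^r$ and $M_{1/2}^r$ are all $T^{o(1)}$. In particular $kB\le R_\circ$.

Since $B\ge(1+\eta)\log T/H-1$, the second term of (5) is at most $T^{(1-\eta)/2+o(1)}$, which is $O(R_\circ)$.

For the third term, note that Stage 2 is entered if, after $B_1$ batches, every $\nu_j$ with $j\le r$ is open and all its clients have $W_a>h_{j,r+1}$. We have $\varphi_\beta=e^{-\beta D_{1-\beta}}$ and $u_1\le\frac12\log T$. So Lemma 3.3 gives
$$\pi\le\sum_{j\le r}P_j(B_1,h_{j,r+1})\le rkM_\beta^r\,e^{\beta(u_1-B_1D_{1-\beta})}\le T^{-\beta\zeta/2+o(1)}\le e^{-u_r}.$$
Hence (5) is again $O(BR_\circ)$. ∎

### B.2 Proofs from Section 3.2

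#### Proof of Proposition 3.6

Let $B'\in\{B,B+1\}$ be even. Consider $\theta^\star=e_1$ and $\theta^\star=-e_1$. In each case, give client $1$ an impostor with the opposite mean from the start, and leave all other messages unchanged.

Let $z\in\{+,-\}^{B'}$ record which version of client $1$ is heard in each batch, drawing corruption coins for unused batches as well. Given $z$, the learner's actions have the same law in both cases. Let $n(z)$ be the conditional expected number of plays of $e_1$. The two conditional regrets are $T-n(z)$ and $n(z)$.

Each $z$ with equally many signs of both kinds has probability $(\alpha(1-\alpha))^{B'/2}$ in both cases. Therefore
$$2R\ge T\binom{B'}{B'/2}\big(\alpha(1-\alpha)\big)^{B'/2}\ge\frac{Te^{-HB'/2}}{B'+1}.\qquad∎$$

#### Proof of Lemma 3.7

Fix $j$ and write $\Delta=\Delta_j$. Let $E=\{\sigma_{j+1}-\sigma_j\le\ell\}$. Let $F_i$ be the event that $e_i$ receives at most half of the plays in batches $1,\dots,\sigma_{j+1}$. At most one of $F_1,\dots,F_d$ fails.

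**The alternatives.** For $1\le i\le d$, define $\mathbb P_i$ as follows. We have $\theta^\star=\Delta e_i$. The adversary follows the same rule as under $\mathbb P_0$, except that in epoch $j$ the impostor of client $i$ has mean $0$. On $F_i$ the regret is at least $\Delta N_{j+1}/2$, so
$$\mathbb P_i(E\cap F_i)\le\frac{2R}{\Delta N_{j+1}}.\tag{7}$$

**Before the epoch.** Let $\mathbb Q_i$ agree with $\mathbb P_i$, except that the rewards of $e_i$ before batch $\sigma_j$ have mean $0$. Up to the announcement of that batch, $\mathbb Q_i$ coincides with $\mathbb P_0$.

Let $t_i$ be the $\mathbb P_0$-expected number of plays of $e_i$ before batch $\sigma_j$, so that $\sum_it_i\le N_j$. The chain rule gives
$$\mathrm{KL}(\mathbb Q_i\,\|\,\mathbb P_i)=-\tfrac12t_i\log(1-\Delta^2)\le t_i\Delta^2.$$
By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb Q_i$ and $\mathbb P_i$ is at most $\Delta\sqrt{N_j/d}$ on average over $i$. Together with (7), this yields
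$$\frac1d\sum_{i=1}^d\mathbb Q_i(E\cap F_i)\le\psi_j.\tag{8}$$

**During the epoch.** Under both $\mathbb P_0$ and $\mathbb Q_i$, every client has two versions in epoch $j$. They start from the same state and have means $0$ and $\Delta$. Let $Z_{a,s}=1$ if the learner hears the mean-$\Delta$ version of client $a$ in the $s$-th batch of the epoch, and $Z_{a,s}=0$ otherwise. Draw these variables in advance for all $s\le\ell$, whether or not they are used.

Under $\mathbb P_0$ they are independent $\mathrm{Ber}(\alpha)$ variables. Under $\mathbb Q_i$ the variables $Z_{i,s}$ are $\mathrm{Ber}(1-\alpha)$ instead. The likelihood ratio of $Z$ is therefore
$$Y_i=\exp\Big(L\sum_{s\le\ell}(2Z_{i,s}-1)\Big).$$

The event $E\cap F_i$ is decided when batch $\min\{\sigma_{j+1},\sigma_j+\ell\}$ is announced. Given $Z$, the learner's view up to that moment has the same law under $\mathbb P_0$ and $\mathbb Q_i$. Hence $\mathbb Q_i(E\cap F_i)=\mathbb E_0[Y_i\mathbf 1_{E\cap F_i}]$, and (8) becomes
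$$\mathbb E_0[\mathbf 1_E\bar Y]\le\psi_j,\qquad\bar Y:=\frac1d\sum_iY_i\mathbf 1_{F_i}.$$
Consequently, for every $y>0$,
$$\mathbb P_0(E)\le\psi_j/y+\mathbb P_0(\bar Y<y).\tag{9}$$

**The average likelihood ratio.** The $Y_i$ are independent under $\mathbb P_0$. By the law of large numbers, $\ell^{-1}\log Y_i$ tends in probability to $-D$ under $\mathbb P_0$, and to $D$ under $\mathbb Q_i$.

For (a), we have $\mathbb P_0(Y_i<1/\Gamma)=o(1)$. By Markov's inequality, with probability $1-o(1)$ at most $d/4$ indices have $Y_i<1/\Gamma$. Then at least $3d/4-1\ge d/4$ indices satisfy both $Y_i\ge1/\Gamma$ and $F_i$. Apply (9) with $y=1/(4\Gamma)$.

For (b), put $Y_i'=Y_i\mathbf 1\{Y_i\le\Gamma\}$. Then $\mathbb E_0Y_i'=\mathbb Q_i(Y_i\le\Gamma)=1-o(1)$ and $\mathrm{Var}_0\,Y_i'\le\Gamma$. Since at most one $F_i$ fails,
$$\bar Y\ge\frac1d\sum_iY_i'-\frac\Gamma d.$$
By Chebyshev's inequality, the right side tends to $1$ in probability. Apply (9) with $y=1/2$. ∎

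#### Proof of Theorem 3.8

Suppose that one of the claims fails along a sequence $T\to\infty$. Then $R\le\sqrt{dT}\,e^{\omega}$, where we choose $\omega$ and $m$ as follows:

- for (i), $\omega=(\log T)^{\eta/2}$ and $m=\lfloor(1-2\eta/3)\log_2\log T\rfloor$;
- for (ii), $m$ is as stated and $\omega=(1-\rho)\log T/(6\cdot2^m)$.

In both cases $\omega\to\infty$, and $6\omega2^m\le\log(T/d)$ for large $T$. Put $\Delta_0=1/2$, and for $1\le j\le m+1$ put
$$v_j=6\omega(2^{m+1-j}-1),\qquad N_j=Te^{-v_j},\qquad\Delta_j=e^{-\omega}\sqrt{d/N_j}.$$
Then $N_1\ge d$, so $\Delta_j\le1/2$, and $N_{m+1}=T$. Since $v_{j+1}=v_j/2-3\omega$, for $1\le j\le m$ we have
$$\psi_j\le2e^{2\omega-v_j/2+v_{j+1}}+e^{-\omega}=3e^{-\omega}.$$

If $d\to\infty$, apply Lemma 3.7(b) with $\ell=\lfloor(1-\zeta)\log d/D\rfloor$, for which $\Gamma\le d^{1-\zeta^2}$. Since $\zeta$ is arbitrary, we obtain, uniformly in $1\le j\le m$,
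$$\mathbb E_0[\sigma_{j+1}-\sigma_j]\ge(1-o(1))\frac{\log d}D.\tag{10}$$
The lengths of the epochs sum to at most $B$. In case (ii), this gives $B\ge(1-o(1))\,m\rho\log T/D>b\log T$, a contradiction.

In case (i) we also use epoch $0$. Here $\omega+v_1=o(\log T)$ and $T/d\ge T^{1-\rho}$, so
$$\psi_0\le4\sqrt{d/T}\,e^{\omega+v_1}=(T/d)^{-1/2+o(1)}.$$
Apply Lemma 3.7(a) with $\ell=\lfloor(1-\zeta)\log(T/d)/(2D)\rfloor$, for which $\Gamma\psi_0\to0$. This gives
$$\mathbb E_0[\sigma_1-\sigma_0]\ge(1-o(1))\frac{\log(T/d)}{2D}.\tag{11}$$

When $\log d\ge\sqrt{\log T}$, add (10) for $1\le j\le m$ to (11). Otherwise $\log d\cdot\log\log T=o(\log T)$, and we use (11) alone. Either way,
$$B\ge\Big(1-\frac{2\eta}3-o(1)\Big)\Big(\frac{\log T}{2D}+\frac{\log d\cdot\log_2\log T}D\Big).$$
This contradicts $B\le(1-\eta)\mathsf B_D$ whenever the maximum defining $\mathsf B_D$ is attained by its second term.

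If the maximum is attained by the first term, then $d=T^{o(1)}$, and so $R\le T^{1/2+o(1)}$. But then $B\le(1-\eta)\log T/H$, and Proposition 3.6 gives $R\ge T^{(1+\eta)/2-o(1)}$. This is again a contradiction. ∎

#### Proof of Theorem 3.9

Fix $r$, run Stage 1 for $B-1$ batches, and spend the remaining plays on an action of the tip. Items 1, 2 and 5 in the proof of Theorem 3.4 give (5) with $\pi=1$. Thus
$$\mathbb E[R_T]\le T^{o(1)}\left(T^{1/2+2^{-r-1}}+T^{1-bH/2}\right).$$
Letting $r\to\infty$ slowly enough proves the upper bound.

For the lower bound, Proposition 3.6 gives $R\ge T^{1-bH/2-o(1)}$. In addition, the minimax regret with at least two arms and binary rewards is $\Omega(\sqrt T)$, even without batching or corruption [20, Theorem 5.1]. ∎
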